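\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumpA}{Assumption A}
\newtheorem*{assumpB}{Assumption B}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sD}{\mathcal{D}}

\title[An Elementary Convergence Proof for Neural Reachability]{An Elementary Convergence Proof for Neural Hamilton--Jacobi Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
We give a short proof of Hofgard's theorem that DeepReach networks whose supremum norm loss tends to zero converge uniformly to the classical solution of the Hamilton--Jacobi--Isaacs equation. We divide the error by $1+T-t$ and take one derivative at a point where the quotient is largest. On a domain that trajectories do not leave, this bounds the error by an explicit multiple of the loss, using only the extreme value theorem and the chain rule. A supplementary argument covers the case in which only optimal trajectories are known to stay in the domain. Neither argument invokes a comparison principle.
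\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}

Hamilton--Jacobi (HJ) reachability asks from which states a disturbance can force a controlled system into an unsafe set. These states form a sublevel set of a value function $V$, which solves a Hamilton--Jacobi--Isaacs (HJI) equation with an obstacle. Since grids are impractical in high dimensions, the DeepReach method of Bansal and Tomlin \cite{deepreach} trains a neural network $V_\theta$ to make the residual of that equation small. Hofgard \cite[Theorem 4.2]{hofgard} supplied a justification: if the loss, measured in the supremum norm, tends to zero, then the networks converge uniformly to $V$.

We show that this theorem follows from calculus. Let $c$ be the maximum of $|V_\theta-V|/(1+T-t)$, where $T$ is the time horizon. If the maximum occurs at time $T$, then $c$ is at most the terminal error. If it occurs earlier, then at that point the gap between the two functions is at least $c$, and it shrinks at rate at least $c$ along every trajectory. The first fact separates the obstacle terms of the two residuals by $c$, and the second does the same for the differential terms. Hence $c$ is at most the size of the residual of the network. The full argument is the first proof in Appendix~\ref{sec:proofs}.

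\section{Related Work}
\label{sec:rel-work}

Two bodies of work are relevant: error analysis for neural reachability, and the classical theory of differential inequalities. The proof in \cite{hofgard}, modeled on \cite{hsc}, treats the networks as viscosity solutions of perturbed equations. It forms their upper and lower half-relaxed limits, applies the stability and comparison theorems of \cite{users}, and recovers uniform convergence by compactness. It gives no rate.

Rates have since been obtained. For the related equation $\partial_tV+\min\{0,H\}=0$, Solanki et al.\ \cite{care} bound the error linearly in the residual by placing the network between the values of two games with constant running costs. The closest work, and the shortest earlier argument we know, is that of Givens et al.\ \cite[Corollary 1 and Section V-B]{condr}. They observe that if the residual is bounded by $\delta$ everywhere, then $V_\theta-\delta(1+T-t)$ is a subsolution, so that it lies below $V$ by the comparison principle. The mirror image of their argument gives a lower bound. Thus neither the weight $1+T-t$ nor the linear rate is new here. That argument, however, leaves the passage from a differential inequality to an inequality between functions to a cited theorem. On a bounded domain one must also deal with the lateral boundary, where the loss prescribes no values. Our proof is about as long as their reduction, includes both of these steps, and cites nothing. In other settings, Liu \cite{liu} derives residual bounds for stationary equations using closed-loop trajectories, and Hess et al.\ \cite[Appendix A.1]{hess} propagate a discrete-time Bellman residual on an invariant set.

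Our tools are old. Estimating the difference of two smooth solutions of a first-order equation at an extremal point, on a domain adapted to the dynamics, goes back to Haar \cite{haar}; see also \cite{szarski}. Dividing by a positive supersolution is a standard device for maximum principles \cite{pw}. The supplementary argument uses the usual penalized test functions \cite{cel} and, as in \cite{care}, an auxiliary game with a running cost. Our contribution is to arrange these tools so that the comparison and stability theory is no longer needed.

\section{Mathematical Background}
\label{sec:background}

\subsection{The HJI Equation and the DeepReach Loss}
The state obeys $\dot x=f(x,u,d)$, where $x\in\R^n$, the control $u$ and the disturbance $d$ range over nonempty compact sets $\sU$ and $\sD$, and $f$ is continuous. The unsafe set is $\{\ell\le0\}$. For a function $W(t,x)$ of class $\sC^1$, define its derivative along the dynamics and its residual by
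\begin{equation}
\label{eq:residual}
D_{u,d}W:=\partial_tW+\langle\nabla_xW,f(x,u,d)\rangle,
\qquad
\sR[W]:=\min\Big\{\sup_u\inf_dD_{u,d}W,\ \ell-W\Big\}.
\end{equation}
On a closed set, $\sC^1$ is understood up to the boundary, so that the chain rule holds along curves in the set. The HJI equation of reachability is
\begin{equation}
\label{eq:hji}
\sR[V]=0,\qquad V(T,\cdot)=\ell .
\end{equation}
Of the network we use only that $V_\theta\in\sC^1(\R\times\R^n)$. For a fixed $\lambda>0$, its loss on a set $\Omega\subseteq[0,T]\times\R^n$ is $L(\theta):=h_1(\theta)+\lambda h_2(\theta)$, where
\[
h_1(\theta):=\sup_{(T,x)\in\Omega}|V_\theta(T,x)-\ell(x)|,
\qquad
h_2(\theta):=\sup_\Omega|\sR[V_\theta]|.
\]

\subsection{Assumptions on the Domain}
In \cite[Appendix A]{hofgard}, the loss is measured on $\Omega_K:=[0,T]\times K$, with $K$ compact, under the following hypotheses.

\begin{assumpA}
Trajectories that start in $K$ remain in $K$ up to time $T$, and $f$ is bounded on $K\times\sU\times\sD$.
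\end{assumpA}

\begin{assumpB}
Equation~\eqref{eq:hji} has a classical solution $V\in\sC^{1,1}(\Omega_K)$, and it has no other viscosity solution on $\Omega_K$ (see Definition~\ref{def:visc}).
\end{assumpB}

Assumption A can be read in two ways. Its statement in \cite{hofgard} mentions optimal inputs, while the discussion after it speaks of all trajectories. We prove the theorem under both readings. The second leads to the following notion.

\begin{definition}
\label{def:invariant}
A set $\Omega\subseteq[0,T]\times\R^n$ is invariant if, for each $(t,x)\in\Omega$ with $t<T$ and each constant pair $(u,d)\in\sU\times\sD$, some solution of $\dot\xi=f(\xi,u,d)$ with $\xi(t)=x$ satisfies $(s,\xi(s))\in\Omega$ for all $s\ge t$ close to $t$.
\end{definition}

\section{Theoretical Guarantees}
\label{sec:guarantees}

We state two error estimates and then the convergence theorem. The proofs are in Appendix~\ref{sec:proofs}.

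\begin{theorem}
\label{th:invariant}
Let $\Omega$ be compact and invariant, and let $V\in\sC^1(\Omega)$ solve Equation~\eqref{eq:hji} on $\Omega$. With the loss measured on $\Omega$, every $\theta$ satisfies
\begin{equation}
\label{eq:bound}
|V_\theta(t,x)-V(t,x)|\le(1+T-t)\max\{h_1(\theta),h_2(\theta)\}
\qquad\text{for all }(t,x)\in\Omega.
\end{equation}
\end{theorem}

If Assumption A refers to all trajectories, then $\Omega_K$ is invariant, and Theorem~\ref{th:invariant} already contains Hofgard's theorem. It needs no uniqueness hypothesis and no Lipschitz condition on $f$ or $\nabla V$. Its proof has no small parameter, no optimal feedback and no viscosity solutions.

If Assumption A refers only to optimal trajectories, we discard it and use the uniqueness in Assumption B. Here we take $f$ to be locally Lipschitz in $x$, uniformly in $(u,d)$. This is the usual condition for trajectories to be well defined. It is implicit in \cite{hofgard}, being a standing hypothesis of the theory \cite{es} used there.

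\begin{theorem}
\label{th:unique}
Let $K$ be compact, let $f$ be locally Lipschitz in $x$, uniformly in $(u,d)$, and let $\ell$ be Lipschitz on $K$. If $V$ is the only viscosity solution of Equation~\eqref{eq:hji} on $\Omega_K$, then \eqref{eq:bound} holds with $\Omega=\Omega_K$.
\end{theorem}

This second proof quotes one result, namely the dynamic programming fact from which Equation~\eqref{eq:hji} arises: the value of a reachability game solves its HJI equation.

The convergence theorem follows. Part (ii) covers the wording of \cite[Theorem 4.2]{hofgard} in which $K$ is arbitrary and the norms are taken over all states.

\begin{corollary}[Hofgard's theorem, with a rate]
\label{cor:convergence}
Let $K\subset\R^n$ be compact, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] The loss is measured on $\Omega_K$, and Assumptions A and B hold, in either of the two readings above.
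\item[(ii)] The loss is measured on $[0,T]\times\R^n$, $V$ is a classical solution there, and the trajectories issuing from $\Omega_K$ stay in a bounded set up to time $T$.
\end{enumerate}
Then
\[
\sup_{\Omega_K}|V_\theta-V|\le(1+T)\max\{1,\lambda^{-1}\}\,L(\theta).
\]
In particular, $L(\theta^{(k)})\to0$ implies $V_{\theta^{(k)}}\to V$ uniformly on $[0,T]\times K$.
\end{corollary}

By Gr\"onwall's inequality, the boundedness condition in (ii) holds for every compact $K$ when $f$ grows at most linearly in $x$.

\begin{remark}
The factor $1+T-t$ cannot be improved for general $\sC^1$ approximations. On $[0,T]\times\R$, take $f\equiv-1$ and $\ell(x)=x$, so that $V=x-(T-t)$. For $\varepsilon>0$, the function $V-\varepsilon(1+T-t)$ has $h_1=h_2=\varepsilon$.

Moreover, some hypothesis such as invariance or uniqueness is necessary. Take $f\equiv1$, $\ell\equiv0$ and $K=[0,1]$. Both $V=0$ and $-\max\{x+T-t-1,0\}^3$ have zero loss on $\Omega_K$.
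\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclusions}

On an invariant domain, the convergence of DeepReach comes from the monotonicity of the expression in Equation~\eqref{eq:residual}, applied at a single point. The resulting constant does not depend on the dimension, the dynamics or the architecture. Two questions lie outside this paper. Theorem~\ref{th:unique} allows $V$ to be nonsmooth, but it does not say when smooth networks can then make the loss small. In addition, our estimates involve the true supremum of the residual, and bounding that supremum from samples requires a separate verification step, such as the one in \cite{care}.

\appendix
\section{Technical Proofs}
\label{sec:proofs}

We begin with the main argument.

\begin{proof}[Proof of Theorem~\ref{th:invariant}]
Let
\[
c:=\max_{(t,x)\in\Omega}\frac{|V_\theta(t,x)-V(t,x)|}{1+T-t}
\]
be attained at $(t_0,x_0)$. If $t_0=T$, then $c\le h_1(\theta)$. Otherwise, name the two functions $V_\theta,V$ as $W,Z$ in such a way that $W\ge Z$ at $(t_0,x_0)$. Then
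\[
W-Z\le c\,(1+T-t)\quad\text{on }\Omega,\qquad\text{with equality at }(t_0,x_0).
\]
For each $(u,d)$, a trajectory from $(t_0,x_0)$ stays in $\Omega$ for a short time, so we may compare the right derivatives of the two sides along it. This comparison and the equality give, respectively,
\[
D_{u,d}W\le D_{u,d}Z-c\quad\text{for all }(u,d),
\qquad
\ell-W\le\ell-Z-c
\]
at $(t_0,x_0)$. By Equation~\eqref{eq:residual}, $\sR[W]\le\sR[Z]-c$ at that point. One of these two residuals is zero, and the other has absolute value at most $h_2(\theta)$. Hence $c\le h_2(\theta)$.
\end{proof}

The next definition and lemma are used only for Theorem~\ref{th:unique}. For a continuous running cost $g(x)$, consider
\begin{equation}
\label{eq:running}
\min\Big\{\sup_u\inf_dD_{u,d}U+g,\ \ell-U\Big\}=0,\qquad U(T,\cdot)=\ell,
\end{equation}
which is Equation~\eqref{eq:hji} when $g=0$.

\begin{definition}
\label{def:visc}
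Let $E\subseteq\R^n$ be closed. A function $U\in\sC([0,T]\times E)$ with $U(T,\cdot)=\ell$ is a viscosity solution of Equation~\eqref{eq:running} on $[0,T]\times E$ if, for every $\varphi\in\sC^1((0,T)\times\operatorname{Int}E)$, the quantity
\begin{equation}
\label{eq:test}
m:=\min\Big\{\sup_u\inf_dD_{u,d}\varphi+g,\ \ell-U\Big\}
\end{equation}
is nonnegative at each local maximum of $U-\varphi$ and nonpositive at each local minimum.
\end{definition}

For $g=0$, this is the standard notion for the proper operator used in the convergence proof of \cite{hofgard}. (Definition A.3 of that paper prints the two inequalities the other way round.)

\begin{lemma}[\cite{barron}; {\cite[Theorem 1]{fisac}}]
\label{lemma:value}
Suppose that $f$, $\ell$ and $g$ are bounded and are Lipschitz in $x\in\R^n$, uniformly in $(u,d)$. Let
\[
U(t,x):=\inf_\beta\,\sup_{u(\cdot)}\,\min_{\tau\in[t,T]}\Big\{\ell(\xi(\tau))+\int_t^\tau g(\xi(s))\,ds\Big\},
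\]
where $u(\cdot)$ ranges over measurable controls, $\beta$ ranges over nonanticipative strategies of the disturbance, and $\xi$ is the resulting trajectory from $(t,x)$. Then $U$ is a viscosity solution of Equation~\eqref{eq:running} on $[0,T]\times\R^n$.
\end{lemma}

To match the form of \cite[Theorem 1]{fisac}, add a state $z$ with $\dot z=g(x)$. Take the payoff function $\ell(x)+z$ and the constraint function $z-M$, with $M>\sup|\ell|+T\sup|g|$. The constraint is then never active, the lower value is $U+z$, and one tests with $\varphi+z$. We do not use the uniqueness part of that theorem.

We now repeat the maximum argument with a penalty $\rho$ that confines the maximum to a neighborhood of $K$. A running cost absorbs the gradient of $\rho$. Because this cost vanishes on $K$, uniqueness prevents it from changing the value there.

\begin{proof}[Proof of Theorem~\ref{th:unique}]
The statement is unaffected by changes to $f$ and $\ell$ outside $K$. After cutting off $f$ and extending $\ell|_K$, we may therefore assume that both are bounded and Lipschitz in $x$ on $\R^n$. Put $C:=\sup\|f\|_2$ and fix $c>\max\{h_1(\theta),h_2(\theta)\}$. By continuity, there is a bounded open set $N\supset K$ such that
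\[
|\sR[V_\theta]|<c\ \text{ on }[0,T]\times N,
\qquad
|V_\theta(T,\cdot)-\ell|<c\ \text{ on }N.
\]
Choose a smooth $\rho\ge0$, compactly supported in $\R^n\setminus K$, with $\rho\ge\sup|\ell|+\max_{[0,T]\times\overline N}|V_\theta|$ on $\partial N$. Fix a sign $\sigma\in\{1,-1\}$, and let $U$ be given by Lemma~\ref{lemma:value} with $g:=-\sigma C\|\nabla\rho\|_2$. Since $g=0$ on $K$, uniqueness gives $U=V$ on $\Omega_K$. Since $\sigma g\le0$, the formula for $U$ gives $\sigma U\le\sup|\ell|$.

For $\eta>0$, we claim that
\begin{equation}
\label{eq:claim}
\sigma(U-V_\theta)\le\psi:=c\,(1+T-t)+\rho(x)+\eta/t
\qquad\text{on }(0,T]\times\overline N.
\end{equation}
This holds for $x\in\partial N$, for $t=T$, and for all sufficiently small $t$. If it fails, then $\sigma(U-V_\theta)-\psi$ has a positive maximum at a point of $(0,T)\times N$. With $\varphi:=V_\theta+\sigma\psi$, this function equals $\sigma(U-\varphi)$, so the quantity in \eqref{eq:test} satisfies $\sigma m\ge0$ at that point. At the same point, for all $(u,d)$,
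\begin{align*}
\sigma\big(D_{u,d}\varphi+g-D_{u,d}V_\theta\big)&=-c-\eta/t^2+\langle\nabla\rho,f\rangle-C\|\nabla\rho\|_2\le-c,\\
\sigma\big((\ell-U)-(\ell-V_\theta)\big)&<-\psi\le-c.
\end{align*}
Comparing \eqref{eq:test} with \eqref{eq:residual}, we get $\sigma m\le\sigma\sR[V_\theta]-c<0$. This contradiction proves \eqref{eq:claim}.

For $x\in K$ we have $\rho=0$ and $U=V$. Letting $\eta\to0$ and using both signs gives $|V_\theta-V|\le c\,(1+T-t)$ on $(0,T]\times K$, and hence on $\Omega_K$ by continuity. Finally, let $c$ decrease to $\max\{h_1(\theta),h_2(\theta)\}$.
\end{proof}

It remains to match the two estimates to the hypotheses of the convergence theorem.

\begin{proof}[Proof of Corollary~\ref{cor:convergence}]
Since $\max\{h_1,h_2\}\le\max\{1,\lambda^{-1}\}L$, it is enough to have \eqref{eq:bound} at the points of $\Omega_K$.

In case (i), apply Theorem~\ref{th:invariant} to $\Omega_K$ if all trajectories remain in $K$. Under the other reading, apply Theorem~\ref{th:unique}, noting that $\ell=V(T,\cdot)$ is Lipschitz on $K$ by Assumption B.

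In case (ii), let $S\supseteq\Omega_K$ be the set of points $(s,\xi(s))$, $s\le T$, reached from $\Omega_K$ with piecewise constant inputs. Its closure is compact by hypothesis. It is also invariant: if $(t_j,x_j)\in S$ tends to $(t,x)$ with $t<T$, then trajectories from $(t_j,x_j)$ with a fixed input $(u,d)$ exist and stay in $S$ for a common short time, and by the Arzel\`a--Ascoli theorem a subsequence converges to a trajectory from $(t,x)$. Apply Theorem~\ref{th:invariant} to $\overline S$, on which $h_1$ and $h_2$ are no larger than on $[0,T]\times\R^n$.
\end{proof}

\end{document}
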